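# Multistage 2-SAT: Fixed-Parameter Tractability, and Randomized Subfactorial Time for a Fixed Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage 2-SAT asks for satisfying assignments of τ given 2-CNF formulas such that consecutive assignments differ in at most d variables. Fluschnik solved it in $n^{O(\tau d)}$ time, up to polynomial factors. We give a randomized algorithm with one-sided error that runs in $2^{O(k\cdot\min\{\log k,\ \tau\sqrt{\log k}\})}$ time, up to polynomial factors, where $k=\tau d$. For fixed τ this is $2^{O(d\sqrt{\log d})}$. The main ingredient is a new bound on the number of multi-budgeted important cuts with few colors. We also determine the threshold for NP-hardness. For constants $d\ge1$ and m, the problem with at most m clauses per stage is NP-hard if $m>d$ and linear-time solvable otherwise.

## 1 Introduction

One 2-CNF formula can be tested for satisfiability in linear time [1]. Fluschnik [2] studied a formula that changes over time while its solution may change only slowly.

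> **Multistage 2-SAT (M2SAT)**
> **Input:** 2-CNF formulas $\phi_1,\dots,\phi_\tau$ over n common variables, and $d\in\mathbb N_0$.
> **Question:** Are there assignments $\pi_1,\dots,\pi_\tau$ such that each $\pi_i$ satisfies $\phi_i$ and consecutive assignments differ in at most d variables?

We write m for the largest number of clauses in a stage. The $O^*$-notation hides factors polynomial in the input size.

**Motivation.** M2SAT is NP-hard for $\tau=2$ and also for $d=1$ [2]. This makes $\tau+d$ the natural parameter. For this parameter, [2, Theorem 6.1] gives an XP algorithm. Fluschnik and Kunz [3] left fixed-parameter tractability open even for the special case Multistage 2-Coloring.

**Our Contributions.** The table compares our results with [2]. The first two new bounds are randomized, with one-sided error.

| Setting | In [2] | Here |
|---|---|---|
| Parameter $\tau+d$ | $O^*(n^{O(\tau d)})$ | $O^*((\tau d)^{O(\tau d)})$ (Theorem 4.1) |
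| Fixed τ | $O^*(n^{O(d)})$ | $O^*(2^{O(d\sqrt{\log d})})$ (Theorem 4.1) |
| NP-hard | $d=1$, $m=6$ | all constants $m>d\ge1$ (Theorem 3.1) |
| Linear time | $2m<d$ | $m\le d$ (Theorem 3.1) |

The algorithm also calls for a correction. Theorem 3.1(i),(ii) of [2] asserts W[1]-hardness in d for two stages, and a matching conditional lower bound on the exponent. Its proof reduces from 2-SAT with *at most* k true variables. That problem is solvable by two-way branching in $O^*(2^k)$ time; the W[1]-hard version asks for *exactly* k. The asserted W[1]-hardness would imply FPT = W[1] (Remark 4.4). The NP-hardness results of [2] are unaffected.

**Related Work.** The closest work is by Kratsch, Li, Marx, Pilipczuk, and Wahlström [6]. They extended Marx's important separators [8] to ℓ colors with separate budgets of sum k. They showed that there are at most $2^{O(k^2\log k)}$ such separators and listed them within this bound, which is still the one used in recent applications [4]. Flow-augmentation [5] handles related weighted problems with overhead $2^{O(k^4\log k)}$.

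Our reduction to cuts combines known ideas. It uses the Almost 2-SAT algorithm [10], which [3] applies to a global change budget. It also uses the pair-cut formulation of [7] and the pushing argument of [8]. Together with [6], these already give fixed-parameter tractability with a worse running time. Our main contribution is the counting and listing in Sections 5–7.

In those sections, making the bottleneck arcs of a flow path undeletable follows [6], and adding undeletable shortcuts follows [5]. Lemma 6.3 is in the spirit of the Shapley–Folkman lemma. Section 3 adapts the clock gadget of [3, Construction 4].

## 2 Preliminaries

Logarithms are binary, paths are simple, and vectors are compared coordinatewise. The i-th unit vector is $e_i$.

**Networks.** A *network* G is a directed multigraph with a source s and a sink $t\ne s$. Each arc is *hard* or *soft*, and each soft arc has a color in $\{1,\dots,\ell\}$. Let $\delta(X)$ be the set of arcs leaving a vertex set X. We call X a *cut* if $s\in X$, $t\notin X$, and $\delta(X)$ contains no hard arc. Its *size* is $|\delta(X)|$. The vector $f(S)$ counts the arcs of each color in S, and $f(X):=f(\delta(X))$.

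A cut X is *closest* if no cut $Y\subsetneq X$ has $f(Y)\le f(X)$. It is *important* if, in addition, the head of every arc of $\delta(X)$ reaches t in $G-X$. Put
$$\mathcal D_G(X):=\{\Delta\in\mathbb Z^\ell:\ \Delta\ge f(Y)-f(X)\text{ for some cut }Y\subseteq X\}.$$
To *restrict* G is to add hard arcs or to make soft arcs hard.

**Observation 2.1.** *Let X be a closest cut.*

*(a) X is the set reachable from s in $G-\delta(X)$, and $\mathcal D(X)$ contains no nonzero vector $\Delta\le0$.*

*(b) Suppose we delete arcs of $\delta(X)$, or restrict G so that X remains a cut. Then X stays closest, it stays important if it was, and $\mathcal D(X)$ does not grow.*

*Proof.* (a) The reachable set Y satisfies $Y\subseteq X$ and $\delta(Y)\subseteq\delta(X)$, so $Y=X$. The second claim follows from the definition. (b) A cut Y of the new network is a cut of G, and $f(Y)-f(X)$ is no larger in G than in the new network. No arc of $G-X$ is lost. ∎

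**Minimum Cuts.** Let $\lambda=\lambda(G)$ be the minimum size of a cut. If some important cut has positive size, then $\lambda\ge1$. Fix λ *flow paths* from s to t that share no soft arc. Each of them leaves a minimum cut Z by one arc, its *Z-arc*, and never returns. Minimum cuts are closed under union and intersection. Fix a maximal chain $Z_1\subsetneq\dots\subsetneq Z_r$ of minimum cuts. All these objects are computable in polynomial time [9].

A *bottleneck* is an arc that leaves some minimum cut Z. A bottleneck $(x,y)$ leaves the first $Z_j$ containing x. Otherwise $(Z\cap Z_j)\cup Z_{j-1}$, with $Z_0=\emptyset$, would contain x but not y and would extend the chain.

## 3 From Easy to Hard: One More Clause Than Allowed Changes

**Theorem 3.1.** *Fix $d\ge1$ and m. M2SAT with at most m clauses per stage is linear-time solvable if $m\le d$, and NP-hard if $m>d$.*

We reduce from M2SAT with one allowed change, which is NP-hard [2, Theorem 3.4].

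**Construction 1.** Pad empty stages with a tautology. Replace every stage by a *group* of consecutive stages, one for each of its clauses. Add to every new stage a unit clause on each of d new variables $z_1,\dots,z_d$. The signs of $z_2,\dots,z_d$ alternate at every step. The sign of $z_1$ alternates within groups and stays the same from one group to the next. ◇

*Proof of Theorem 3.1.* Each new stage has $d+1$ clauses. Within a group, the new variables use all d changes. So the old variables are constant there and must satisfy the entire old stage. Between groups, one change is left for the old variables. Hence the two instances are equivalent.

If $m\le d$, it suffices to test each stage for satisfiability. Indeed, take a satisfying assignment of the next stage and pick one true literal from each clause. Making these literals true changes at most m variables. ∎

## 4 Fixed-Parameter Tractability Regarding Stages and Changes

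This section derives the main theorem from a result on important cuts. The cases $\tau=1$ and $d=0$ are ordinary 2-SAT.

**Theorem 4.1.** *Let $\tau\ge2$, $d\ge1$, and $k=\tau d$. A randomized algorithm solves M2SAT in time*
$$O^*\Big(2^{O(k\cdot\min\{\log k,\ \tau\sqrt{\log k}\})}\Big).$$
*It rejects every no-instance and accepts every yes-instance with probability at least 1/2.*

Sections 5–7 prove the result that we need.

**Theorem 4.2.** *Let $k\ge\max\{2,\ell\}$ and $\nu\ge2$. There is a number $K\ge2\ell$ with*
$$K^k\le 2^{O(k\cdot\min\{\log k,\ \ell\sqrt{\log k}\})}\,\nu^{O(1)}$$
*such that the following holds for every network G with ℓ colors and at most ν vertices. For each $j\le k$, G has at most $K^j$ important cuts of size j. A randomized algorithm runs in $K^{O(k)}(\nu+|G|)^{O(1)}$ time and, with probability at least 1/2, lists exactly these cuts.*

The next lemma extracts an important cut from a closest one. Here we need only the case $A=\emptyset$ and $X'=X$. The general form is used in Section 5.

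**Lemma 4.3.** *Let X be a closest cut of G, and let A be a set of soft arcs. Let $G_1$ arise from $G-A$ by adding hard arcs out of s and choosing any sink. Assume:*

*(i) $G_1$ has a cut $X'\supseteq X$ with $\delta_{G_1}(X')\subseteq\delta_G(X)$.*

*(ii) $f(A\cap\delta_G(Y_1\cap Y_2))\le f(A\cap\delta_G(Y_2))$ for all cuts $Y_1$ of $G_1$ and $Y_2\subseteq X$ of G.*

*Let C be the set of vertices that reach the sink in $G_1-X'$, and let S be the set of arcs of $G_1$ entering C. Then $S\subseteq\delta_G(X)$, and $S=\delta_{G_1}(X_1)$ for an important cut $X_1$ of $G_1$ disjoint from C. Moreover,*
$$\mathcal D_{G_1}(X_1)+\mathcal D_{G-S}(X)\subseteq\mathcal D_G(X).$$

*Proof.* An arc entering C has its tail in $X'$, so $S\subseteq\delta_G(X)$. Let $X_1$ be the set reachable from s in $G_1-S$. It avoids C, and $\delta_{G_1}(X_1)\subseteq S$.

Take cuts $Y_1\subseteq X_1$ of $G_1$ and $Y_2\subseteq X$ of G. An arc outside A that leaves $Y_1\cap Y_2$ leaves $Y_1$ or $Y_2$. If it belongs to S, it leaves $Y_1$. With (ii) we obtain
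$$f_G(Y_1\cap Y_2)\le f_{G_1}(Y_1)+f_{G-S}(Y_2).\tag{1}$$

Suppose $f_{G_1}(Y_1)\le f(S)$, and take $Y_2=X$. As X is closest, (1) forces $X\subseteq Y_1$. Then $S\subseteq\delta_{G_1}(Y_1)$, so these two sets are equal, and $Y_1=X_1$. This argument applies to $X_1$ itself. Thus $\delta_{G_1}(X_1)=S$ and $X_1$ is closest. It is important because the heads of S lie in C. The last claim follows from (1). ∎

**Construction 2.** Make a copy $x^i$ of each variable x for each stage i, and impose $\phi_i$ on the i-th copies. Give the equality $x^i=x^{i+1}$ color i. There are $\ell=\tau-1$ colors, and we may violate at most d equalities of each color.

First find an assignment π that satisfies every $\phi_i$ and violates at most k equalities in total. If there is none, reject. For this step we use that one can find at most k clauses whose deletion makes a 2-CNF formula satisfiable, if they exist, in $O^*(15^k)$ time [10]. An equality consists of two clauses, of which at most one fails. A clause $(l\lor l')$ is made undeletable by replacing it with $k+1$ pairs $(l\lor z),(\lnot z\lor l')$, each with a fresh variable z.

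Guess uniformly the values of the at most $2k$ variables in the violated equalities. Remove these equalities, and charge the budgets for those that the guess violates. Rename variables so that π sets all of them to false. Now build a network on the variables, a source s, and an isolated sink t:

- A clause $(\lnot u\lor v)$ becomes a hard arc $(u,v)$.
- A clause $(\lnot u\lor\lnot v)$ becomes a *forbidden pair* $\{u,v\}$, where $u=v$ is allowed.
- A variable v guessed true gets a hard arc $(s,v)$. One guessed false gets the forbidden pair $\{v,v\}$.
- A remaining equality becomes two opposite soft arcs of its color. ◇

Every clause has a negative literal after the renaming, so this list is complete. The solutions that agree with the guess correspond to the cuts that respect the budgets and contain no forbidden pair.

*Proof of Theorem 4.1.* Apply Construction 2 and start with $S_0=\emptyset$. Let R be the set reachable from s in $G-S_0$. If R contains no forbidden pair, accept exactly if R respects the budgets.

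Otherwise pick a random vertex u of a forbidden pair in R, and pick $j\ge1$ with probability $2^{-j}$. Reject if $|S_0|+j>k$. List the important cuts of size j in $G-S_0$ with sink u, and reject if the list is empty. Add the arcs of a random listed cut to $S_0$, and repeat.

Acceptance is always correct. For a yes-instance, the guess is correct with probability at least $4^{-k}$. In that case let X be an inclusion-minimal solution, which is a closest cut. Suppose $S_0\subseteq\delta(X)$. With probability at least 1/2 we have $u\notin X$. Then Lemma 4.3 gives an important cut for the sink u whose arcs lie in $\delta(X)\setminus S_0$. It has positive size j, because u is reachable. So the round adds its arcs with probability at least $(8K)^{-j}$.

The sizes j sum to at most k. One run therefore accepts with probability at least $(32K)^{-k}$, and $\lceil(32K)^k\rceil$ runs suffice. ∎

**Remark 4.4.** For positive budgets of sum k, [6, Theorem 9] deterministically computes in $O^*(2^{O(k^2\log k)})$ time a family containing all important cuts within the budgets. (Reverse the arcs and exchange s and t to match their convention.) Using this family and trying all choices above gives a deterministic fixed-parameter algorithm for M2SAT. By [3, Observation 1], both algorithms apply to Multistage 2-Coloring, which answers the question in [3].

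## 5 Splitting an Important Cut

Let X be an important cut of positive size. A *split* of X has two *parts*. The first is an important cut $X_1$ of a network $G_1$, with arc set $S\subseteq\delta(X)$. The second is X as an important cut of a restriction $G_2$ of $G-S$. We require
$$\lambda(G_1)+\lambda(G_2)\ge\lambda(G),\qquad \mathcal D_{G_1}(X_1)+\mathcal D_{G_2}(X)\subseteq\mathcal D_G(X).\tag{2}$$
The parts determine X, and their vectors sum to $f(X)$. We construct two kinds of splits and then show that useful splits have short descriptions.

### 5.1 Splitting at a Minimum Cut

For a minimum cut Z, define:

- $C(Z)$, the vertices that reach t in $G-(X\cup Z)$;
- $S(Z)$, the arcs from $X\setminus Z$ to $C(Z)$;
- $T(Z)$, the arcs of $\delta(X)$ with tail in Z;
- $H(Z)$, the flow paths whose Z-arc has its head outside $C(Z)$;
- $O(Z)$, the flow paths whose Z-arc has its head outside X.

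Every arc entering $C(Z)$ lies in $\delta(Z)\cup S(Z)$. Hence a flow path that belongs to $H(Z)$ or meets $X\setminus Z$ contains an arc of $S(Z)$. Every path in $O(Z)$ contains an arc of $T(Z)$, and every flow path belongs to $H(Z)\cup O(Z)$. If $S(Z)=\emptyset$, then $X\subseteq Z$ by Observation 2.1(a).

**Construction 3.** Let $G_1$ be $G-\delta(Z)$ with hard arcs from s to Z and to the heads of the Z-arcs of $H(Z)$. Let $G_2$ be $G-S(Z)$ with hard arcs from the heads of the other Z-arcs to t. ◇

Note that $G_1$ depends on X only through $H(Z)$.

**Lemma 5.1.** *Construction 3 gives a split. Its first part has arc set $S(Z)$, and its second part has size at least $|T(Z)|$.*

*Proof.* Apply Lemma 4.3 with $A=\delta(Z)$ and $X'=V(G)\setminus C(Z)$. For (ii), a head of $\delta(Z)$ that lies in $Y_2\subseteq X$ also lies in $Y_1$. So an arc of A that leaves $Y_1\cap Y_2$ leaves $Y_2$.

The suffixes of the paths in $H(Z)$ show $\lambda(G_1)\ge|H(Z)|$. The prefixes of the other paths show $\lambda(G_2)\ge\lambda-|H(Z)|$. Finally, $T(Z)$ and $S(Z)$ are disjoint. ∎

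### 5.2 Splitting at a Pinned Path

A path *exits X exactly j times* if it starts in X, ends outside X, and has exactly j arcs in $\delta(X)$.

**Construction 4.** To *pin* a path P with color i, make its arcs of all other colors hard, and add a hard reverse of each of its arcs. Add a hard arc from s to its first vertex. Add hard arcs in both directions between its last vertex and t. ◇

Afterwards every cut meets P in a nonempty proper prefix. So every cut has exactly one arc on P, and that arc has color i. If P exits X once, by an arc of color i, then X remains a cut.

**Lemma 5.2.** *If G has a pinned path P, then all important cuts of size at least two have splits with the same $G_1$. Both parts have positive size, and P is still pinned in $G_2$.*

*Proof.* Let A be the set of soft arcs of P. Let Y be the set reachable from s in $G-A$, and let u be the last vertex of P in Y. Let X be important and of size at least two.

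Suppose $u\in X$. Then u is not the end of P, so $t\notin Y$. Thus Y is a cut with one arc, whose tail is u. Since $f(X\cap Y)\le f(X)$, we get $X\subseteq Y$. The head of an arc in $\delta(X)\setminus A$ then lies in Y and can reach t only through u. This contradicts importance, so $u\notin X$.

Apply Lemma 4.3 to $G_1=G-A$ with sink u and $X'=X$. Both sides of (ii) equal $e_i$. The set S is nonempty because u is reachable, and S misses the arc of $\delta(X)$ on P. So both parts have positive size, and $G_2=G-S$ has $\lambda(G_2)\ge1$. Hard arcs lead from t to u, so every cut of $G_1$ is a cut of G with one more arc. Hence $\lambda(G_1)\ge\lambda-1$. ∎

**Lemma 5.3.** *Let G have at most ν vertices, let P be a path, and let $j\ge1$. There is a collection of at most $\ell(4\log\nu)^j$ restrictions of G, each with a pinned path, with the following property. Every cut X that P exits at most j times remains a cut in one of them, and the pinned color occurs in $P\cap\delta(X)$.*

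*Proof.* Suppose P exits X more than once. Call an arc of P *crossing* if it enters or leaves X. Let D be the difference between the positions of the first and last crossing arcs. Take the power of two g with $g\le D<2g$, and divide P into consecutive windows of g arcs; the last may be shorter. The crossing arcs lie within three consecutive windows, but not within one.

Some window starts in X and ends outside X. Keep this window and every third window before and after it. Join consecutive kept windows by hard arcs. The earlier kept windows lie inside X and the later ones lie outside X. So X remains a cut, and the new path exits X fewer times.

Repeat until the path exits X once, and then pin it. Each round has at most $4\log\nu$ options: the value of g with a residue modulo three, or stopping. ∎

### 5.3 Short Descriptions

A *move* is either a set B of arcs or a pair $(Z,H)$. It has *value κ* for X if one of the following holds:

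- $B\subseteq\delta(X)$ and $|B|=\kappa$.
- Z is a minimum cut, $H=H(Z)$, and both parts in Construction 3 have size at least κ.

Naming κ flow paths directly costs about $\kappa\log(\lambda/\kappa)$ bits. The next proposition avoids the logarithm by choosing Z carefully.

**Proposition 5.4.** *There are a constant $c_0$ and a polynomial-time decoder with the following property. For every $\rho\in\{1,\dots,r+1\}$ and every important cut X of positive size, at least one of these statements holds:*

*(a) More than half of the flow paths have no bottleneck in $\delta(X)$.*

*(b) $\rho\ge2$ and $X\subseteq Z_{\rho-1}$.*

*(c) $\rho\le r$ and $T(Z_\rho)=\emptyset$.*

*(d) For some integer $1\le\kappa\le\lambda$, the decoder maps G, ρ, and some string of $c_0\kappa$ bits to a move of value κ for X.*

Write $C_j,S_j,T_j,H_j,O_j$ for the sets belonging to $Z_j$, and put
$$\operatorname{late}(j):=2|S_j|-|H_j|,\qquad \operatorname{early}(j):=2|T_j|-|O_j|.$$
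Then $|H_j|\le|S_j|\le\operatorname{late}(j)\le2|S_j|$ and $|O_j|\le|T_j|\le\operatorname{early}(j)\le2|T_j|$.

For $g\le h$, a set J of flow paths is *leading in $[g,h]$* if some minimum cut D uses the $Z_h$-arcs of J and the $Z_g$-arcs of the other paths. We may assume $Z_g\subseteq D\subseteq Z_h$. A set is *lagging* if its complement is leading. Both properties are preserved under union and intersection.

**Lemma 5.5.** *Let $g\le h$. Then $\operatorname{late}(g)\ge\operatorname{late}(h)$, and equality implies that $H_g$ is leading in $[g,h]$. Also $\operatorname{early}(g)\le\operatorname{early}(h)$, and equality implies that $O_h$ is lagging in $[g,h]$.*

*Proof.* We have $C_h\subseteq C_g$ and $S_h\subseteq S_g$. Let $H'\subseteq H_h$ consist of the paths whose $Z_h$-arc has its head outside $C_g$. A path in $H_g\setminus H'$ enters $C_g$ by an arc with tail in $Z_h\setminus Z_g$. This arc lies in $S_g\setminus S_h$. Hence
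$$\operatorname{late}(g)-\operatorname{late}(h)\ge|S_g\setminus S_h|.$$
If the difference is zero, then $S_g=S_h$ and $H_g=H'=H_h$. In that case every arc leaving $Z_h\setminus C_g$ is the $Z_h$-arc of a path in $H_g$ or the $Z_g$-arc of another path. So this set is the required minimum cut.

Similarly, $T_g\subseteq T_h$, and each path in $O_h\setminus O_g$ contains an arc of $T_h\setminus T_g$. Hence
$$\operatorname{early}(h)-\operatorname{early}(g)\ge|T_h\setminus T_g|.$$
If the difference is zero, then $T_g=T_h$ and $O_g=O_h$. In that case every arc leaving $Z_g\cup(X\cap Z_h)$ is the $Z_g$-arc of a path in $O_h$ or the $Z_h$-arc of another path. ∎

*Proof of Proposition 5.4.* Assume that (a)–(c) fail. Mark one bottleneck of $\delta(X)$ on each of at least $\lambda/2$ flow paths. Let μ be the first index such that $Z_\mu$ contains at least $\lambda/4$ marked tails. Then
$$|T_j|\ge\lambda/4\ \text{ for } j\ge\mu,\qquad |S_j|\ge\lambda/4\ \text{ for } j<\mu.\tag{3}$$

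*Finishing when μ is known.* Suppose the decoder has learned μ from $O(\lambda)$ bits. If at least $\lambda/8$ marked tails lie in $Z_\mu\setminus Z_{\mu-1}$, their arcs leave $Z_\mu$. Then λ more bits name a move B. Otherwise $\mu\ge2$ and $|T_{\mu-1}|\ge\lambda/8$. Then λ more bits name $(Z_{\mu-1},H_{\mu-1})$. Either way we obtain value $\lceil\lambda/8\rceil$. This covers the cases $\mu\in\{1,\rho\}$.

*The invariant.* In all other cases, the decoder maintains indices $1\le g<\mu\le h\le r$ with
$$\eta:=\operatorname{early}(g)+\operatorname{late}(h)\ge1.$$
It starts with $(g,h)=(\rho,r)$ if $\mu>\rho$, and with $(1,\rho-1)$ otherwise. The failure of (c) or (b), respectively, gives $\eta\ge1$.

Each round either finishes or increases η. The string supplies the increments of η in unary, up to $\lceil\lambda/100\rceil$. It also says which case below applies, and whether the round is *late-heavy*, meaning $\operatorname{late}(h)\ge\operatorname{early}(g)$. All this takes $O(\min\{\eta,\lambda\})$ bits in total.

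If $\eta\ge\lambda/100$, then (3) shows that $(Z_g,H_g)$ or $(Z_h,H_h)$ has value $\lceil\lambda/400\rceil$. We finish with λ more bits. So let $\eta<\lambda/100$.

*Choosing the next index.* For $j\in[g,h]$, let $E_j$ be the union of all lagging sets in $[g,j]$ of size at most η. Let $L_j$ be the union of all leading sets in $[j,h]$ of size at most η.

The decoder can compute these sets. To find the smallest lagging set containing a path P, start with $J=\{P\}$. Take the largest minimum cut inside $Z_j$ that avoids the heads of the $Z_g$-arcs of J. Add to J all paths whose $Z_j$-arc this cut does not use, and repeat. Leading sets are handled symmetrically.

Call j

- *left-good* if $|E_j|\ge\max\{|L_j|,2\eta\}$, or if $|L_j|<2\eta$ and the round is late-heavy;
- *right-good* if $|L_j|\ge\max\{|E_j|,2\eta\}$, or if $|E_j|<2\eta$ and the round is not late-heavy.

Every index has one of the two properties. Both $E_g$ and $L_h$ contain all flow paths, so g is left-good and h is right-good. The decoder can therefore pick a left-good j such that $j+1$ is right-good. If $\mu=j+1$, we finish as above.

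*Case 1: $\mu\le j$.* If $\operatorname{late}(j)>\operatorname{late}(h)$, continue with $(g,j)$. Otherwise $H_j\subseteq L_j$ by Lemma 5.5.

If $|L_j|<2\eta$ and the round is late-heavy, name $H_j$ with $2\eta$ bits. The move $(Z_j,H_j)$ has value $\lceil\eta/4\rceil$.

Otherwise, unite lagging sets of size at most η until their union J has size at least $\min\{|E_j|,\lambda/10\}$. Then
$$2\eta\le|J|\le\lambda/8,\qquad |L_j|\le|E_j|\le10|J|.$$
Let $D\subseteq Z_j$ be the minimum cut that uses the $Z_g$-arcs on J and the $Z_j$-arcs elsewhere. Since $C(D)\supseteq C_j$, we have $H(D)\subseteq J\cup L_j$. So $11|J|$ bits name $H(D)$.

Moreover, $|S(D)|\ge|J\setminus O_g|\ge|J|/2$. A marked tail in $Z_j$ on a path outside J lies in D. Hence $|T(D)|\ge\lambda/4-|J|\ge|J|$. The move $(D,H(D))$ has value $\lceil|J|/2\rceil\ge\eta$.

*Case 2: $\mu>j':=j+1$.* If $\operatorname{early}(j')>\operatorname{early}(g)$, continue with $(j',h)$. Otherwise $O_{j'}\subseteq E_{j'}$ by Lemma 5.5.

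If $|E_{j'}|<2\eta$ and the round is not late-heavy, name the complement of $H_{j'}$ as a subset of $E_{j'}$. This gives value $\lceil\eta/4\rceil$.

Otherwise, form a leading set J in $[j',h]$ as in Case 1, with $2\eta\le|J|\le\lambda/8$ and $|E_{j'}|\le10|J|$. Let D be its cut. The complement of $H(D)$ lies in $O(D)\subseteq J\cup E_{j'}$, so $11|J|$ bits name it. We have $|T(D)|\ge|J\setminus H_h|\ge|J|/2$. The marked tails outside $Z_{j'}$ on paths outside J give $|S(D)|\ge\lambda/4-|J|\ge|J|$. The value is again $\lceil|J|/2\rceil$.

In every case the string has length linear in the value, and we pad it to $c_0\kappa$ bits. ∎

## 6 Counting Important Cuts

**Theorem 6.1.** *Let $k_0\ge\max\{2,\ell\}$, and let $b\in\mathbb N_0^\ell$ have sum k, where $1\le k\le k_0$. In a network with at most ν vertices, the number of important cuts with vector b is*

*(i) at most $4^k(k!)^{O(1)}$, and*

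*(ii) at most $2^{O(k\ell\sqrt{\log k_0})}$ if $\log\nu\le k_0^2$.*

We say that passing to a subfamily *loses x* if it keeps at least a $2^{-x}$ fraction of the family. Whenever we restrict the network, the kept members remain cuts.

### 6.1 Any Number of Colors

**Lemma 6.2.** *There is a constant integer $c\ge8$ such that every nonempty family of important cuts with a common nonzero vector admits one of two steps:*

- *lose 2 and restrict G so that λ grows; or*
- *for some integer $1\le\kappa\le\lambda$, lose $c\kappa$ and obtain one move that has value κ for all kept members.*

*Proof.* Let ρ be the first index such that $Z_\rho$ contains a member Y. If there is none, let $\rho=r+1$. Then Proposition 5.4(b) holds for no member. If (c) held for a member X, then X would contain everything reachable from s within $Z_\rho$. This gives $Y\subseteq X$ and hence $Y=X$, which contradicts (c).

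If half of the members satisfy (a), then some flow path has no bottleneck in $\delta(X)$ for a quarter of all members X. Making its bottlenecks hard increases λ. Otherwise half of the members satisfy (d). Then some κ works for a $2^{-\kappa-1}$ fraction, and we fix the most common string. ∎

*Proof of Theorem 6.1(i).* We prove the bound $4^{k-\lambda}(k!)^{2c+3}$ by induction, first on k and then on $k-\lambda$.

For $k=1$, two members are minimum cuts. Their intersection is a minimum cut with the same vector, so they coincide.

For $k\ge2$, apply Lemma 6.2. An increase of λ pays for the loss of 2. Deleting a move B does not increase $k-\lambda$, and $k!/(k-\kappa)!\ge2^{\kappa/2}$ pays for the loss. If $\kappa=k$, only one member remains.

For a split, fix which part is smaller, its size $\kappa'\ge\kappa$, and its vector. This loses at most $1+\kappa'+\log\binom{k}{\kappa'}$. Since $2^{\kappa'}\le\binom k{\kappa'}$, the total loss is at most $(c+3)\log\binom k{\kappa'}$. Now multiply the bounds for the two parts and use (2). ∎

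### 6.2 Few Colors

The idea is as follows. If many parts of X could each be made cheaper on average, then combining the improvements would show that X is not closest. So only few parts allow this. Every other part is nearly optimal for some weighting of the colors, and this leads to a cheaper step.

Put $\sigma=\lceil\sqrt{\log k_0}\rceil$. By part (i) we may assume $\ell\le\sigma$. Put $Q=2^{c\sigma}$, so that $Q\ge160\ell$ and $Q\ge\log(4\log\nu)$. Let $j_0$ be the least integer with $(15/16)^{j_0}\le Q^{-7}$, and put
$$\theta_0=(2/3)^{j_0},\qquad q=\lceil(\ell+1)Q^7/\theta_0\rceil,\qquad \varepsilon=(\ell+1)/q\le\theta_0Q^{-7}.$$
Both $\log(1/\theta_0)$ and $\log q$ are $O(\sigma)$.

A *saving set* is a set $\{0,\ y_1-z,\dots,y_q-z\}$, where $z\in\{0,\dots,k_0\}^\ell$ is nonzero, $y_j\in\mathbb N_0^\ell$, and $\sum_jy_j\le(q-1)z$. Let $a(X)$ be the largest number of saving sets, with repetitions allowed, whose Minkowski sum lies in $\mathcal D(X)$. Restrictions and deletions do not increase $a(X)$. By (2), its values on the two parts of a split sum to at most $a(X)$.

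**Lemma 6.3.** *Every closest cut X has $a(X)\le a_{\max}:=4\ell q^4(\log k_0+2)^\ell$.*

*Proof.* Otherwise, $N>4\ell q^4$ of the saving sets have vectors z that agree after rounding positive entries down to powers of two. From each of these sets choose $y_j-z$ with j uniform, independently. From the other sets choose 0.

A coordinate in which the vectors z vanish has sum zero. Consider a coordinate with rounded value $\zeta>0$. Its sum has mean at most $-N\zeta/q$ and variance at most $4q^2\zeta^2N$. By Chebyshev's inequality, it is nonnegative with probability at most $4q^4/N<1/\ell$. So some choice gives a nonzero vector $\Delta\le0$ in $\mathcal D(X)$, contrary to Observation 2.1. ∎

**Lemma 6.4.** *Let X be a cut with vector b and $a(X)=0$, and suppose that every color of a soft arc occurs in b. Then there is a vector $w\ge0$ such that $1\le w\cdot b\le2$ and*
$$w\cdot f(Y)\ge w\cdot b-2\varepsilon\quad\text{for all cuts }Y\subseteq X.\tag{4}$$
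*It can be chosen from a set of at most $(q+1)^\ell$ vectors that depends only on b.*

*Proof.* Suppose a convex combination of the vectors $f(Y)$ is at most $(1-\varepsilon)b$. By Carathéodory's theorem, $\ell+1$ of them suffice. Multiply the coefficients by q and round them down. Then add at most ℓ copies of X to obtain q cuts. Their vectors sum to at most $q(1-\varepsilon)b+\ell b=(q-1)b$. This gives $a(X)\ge1$, a contradiction.

Separation therefore yields $w\ge0$ with $w\cdot f(Y)>(1-\varepsilon)\,w\cdot b$ for all Y. Taking $Y=X$ shows $w\cdot b>0$. Scale to $w\cdot b=1$, and round each $w_ib_i$ up to a multiple of $1/q$. This raises $w\cdot b$ by at most ε. Set $w_i=0$ for absent colors. ∎

Call color i *rare* if $b_i\le k/Q^3$, and *frequent* otherwise.

**Lemma 6.5.** *Let X be uniformly random in a family of important cuts with vector b. Suppose that all members satisfy the conclusion of Lemma 6.4 with the same w, and that $\lambda>k/Q$. Suppose that each of these events has probability less than ε:*

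*(E1) for any fixed path, that it exits X exactly once;*

*(E2) for any fixed path, that it exits X at most $Q^2$ times and only by arcs of rare colors;*

*(E3) for any fixed vertices $v,z$ such that all minimum cuts containing v contain z, that $v\in X$ and $z\notin X$.*

*Then there are a color i, a minimum cut Z, and a subfamily with a common nonempty set $H=H(Z)$ such that one of the following holds:*

*(A) Color i is frequent, all kept members have $Q^3f_i(S(Z))\le|H|/2$, and the loss is at most $O(\sigma)+(\log(1/\theta_0)+4)|H|$.*

*(B) $b_i\ge1$, all kept members have $f_i(S(Z))\le b_i/Q$, and the loss is at most $4+4|H|$.*

*Proof.* Give each arc of color i weight $w_i$, and put $p(v)=\Pr[v\in X]$. Let $W(\theta)$ be the expected weight of the arcs of $\delta(X)$ whose head has $p<\theta$. Then $W(\theta)\le2$. By (E1), each arc lies in $\delta(X)$ with probability less than ε. So p drops by less than ε along each arc.

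*Flows between level sets.* Let $0<\theta<\theta'\le1$. The set $\{p\ge\theta\}$ is a cut, since p cannot drop along a hard arc. Let D be a cut of minimum weight F with $\{p\ge\theta'\}\subseteq D\subseteq\{p\ge\theta\}$.

An arc leaving $X\cap D$ either leaves X and has a head with $p\ge\theta$, or leaves D and has its tail in X. The tails of $\delta(D)$ have $p<\theta'+\varepsilon$. Applying (4) to $X\cap D$ and taking expectations gives
$$W(\theta)\le(\theta'+\varepsilon)F+2\varepsilon.\tag{5}$$

Use the weights as capacities, with hard arcs unbounded. There is a flow of value F on paths from $\{p\ge\theta'\}$ to $\{p<\theta\}$ whose inner vertices satisfy $\theta\le p<\theta'$. Such a path starts in X and ends outside X with probability at least $\theta'-\theta$. By (E1), its expected number of arcs in $\delta(X)$ is at least $2(\theta'-\theta)-\varepsilon$. Ignoring its last arc costs less than ε. Summing over the flow gives
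$$W(\theta')-W(\theta)\ge2(\theta'-\theta-\varepsilon)F.\tag{6}$$

For $\theta\ge\theta_0$ and $\theta'=3\theta/2$, we have $\varepsilon\le\theta/100$. Then (5) and (6) give
$$W(\theta')-2\varepsilon\ge\tfrac85\big(W(\theta)-2\varepsilon\big).$$
Iterating $j_0$ times, we obtain
$$W(\theta_0)\le2(5/8)^{j_0}+2\varepsilon\le4\theta_0Q^{-7}.\tag{7}$$

*Minimum cuts near level sets.* Let $\theta\in\{\theta_0,1/2\}$. By (E3) with $z=t$, each vertex v with $p(v)\ge\theta$ lies in some minimum cut. By (E3) again, the smallest such cut contains only vertices with $p>\theta-\varepsilon$. Let $Z^\theta$ be the union of these smallest cuts.

The heads of $\delta(Z^\theta)$ have $p>\theta-2\varepsilon$, and the heads of $S(Z^\theta)$ have $p<\theta$. Therefore
$$\mathbb E\,|H(Z^\theta)|\ge\tfrac34\theta\lambda,\qquad w_i\,\mathbb E\,f_i(S(Z^\theta))\le W(\theta).\tag{8}$$

*Case 1: the frequent colors contribute more than $Q^{-2}$ to $w\cdot b$.* Some frequent color i has $w_i\ge1/(\ell Q^2k)>1/(\ell Q^3\lambda)$. Take $Z=Z^{\theta_0}$. By (7) and (8),
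$$2Q^3\,\mathbb E\,f_i(S(Z))\le8\ell\theta_0\lambda/Q\le\theta_0\lambda/8.$$
So the random variable
$$|H(Z)|-\theta_0\lambda/2-2Q^3f_i(S(Z))$$
has mean at least $\theta_0\lambda/8$. It never exceeds λ, so it is nonnegative with probability at least $\theta_0/8$. Keep the members for which it is nonnegative.

The numbers $\theta_0^{|H|}(1-\theta_0)^{\lambda-|H|}$ sum to one over all sets H of flow paths. Hence some H occurs with at least this frequency among the kept members. Since $|H|\ge\theta_0\lambda/2$, we have $(1-\theta_0)^\lambda\ge2^{-2\theta_0\lambda}\ge2^{-4|H|}$. This proves (A).

*Case 2: the frequent colors contribute at most $Q^{-2}$.* Consider the flow for $\theta=1/2$ and $\theta'=1$. Each of its paths always starts in X, and it ends outside X with probability more than 1/2. By (E2), with probability at least 1/3 it carries a frequent arc of $\delta(X)$ or more than $Q^2$ arcs of $\delta(X)$.

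For fixed X, the capacities bound the flow on such paths by $Q^{-2}+2Q^{-2}$. Thus $F\le9Q^{-2}$, and (5) gives $W(1/2)\le10Q^{-2}$.

Choose i with $w_ib_i\ge1/\ell$, and take $Z=Z^{1/2}$. By (8), $|H(Z)|\ge\lambda/4$ holds with probability at least 1/8. By (8) and Markov's inequality, $f_i(S(Z))>b_i/Q$ holds with probability at most $10\ell/Q\le1/16$. So at least a sixteenth of the members have $|H(Z)|\ge\lambda/4$ and $f_i(S(Z))\le b_i/Q$. Fixing H among them loses at most $\lambda\le4|H|$. This proves (B). ∎

*Proof of Theorem 6.1(ii).* Consider a nonempty family $\mathcal F$ of important cuts with vector b and $a(X)\le a$, where $a\le a_{\max}$ is an integer. The network may come with one designated pinned path, of color i. If it does, put $\chi=1$ and $b'=b-e_i$. Otherwise put $\chi=0$ and $b'=b$.

Let $\beta=2\log(1/\theta_0)+8$, and let α be a sufficiently large constant multiple of $\ell\sigma$. None of the losses below depends on α. Define $\Psi=\Psi_1+\dots+\Psi_5$ by
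$$\Psi_1=\alpha(4k-\lambda-1-\chi),\qquad \Psi_2=\frac{2k}\sigma\log k,\qquad \Psi_3=\frac k\sigma\sum_i\log\max\{1,Qb_i\},$$
$$\Psi_4=\beta\sum_i\min\{Q^3b'_i,\ k\},\qquad \Psi_5=2ck\log(1+a).$$
Since $\log(1+a_{\max})=O(\ell\sigma)$, we have $\Psi=O(k\ell\sigma)$. We prove $|\mathcal F|\le2^\Psi$ by lexicographic induction on $(k,\ k-\lambda,\ 1-\chi)$. For $k=1$ there is only one member, so let $k\ge2$.

*Accounting for a split.* Suppose all members are split by one construction with a common $G_1$, into parts of positive size. Fix the vectors of the parts and the value $a_1=a(X_1)$. The second part then has the bound $a_2=a-a_1$. Let $k_1,k_2$ be the two sizes, and let $\kappa'=\min\{k_1,k_2\}$. Fixing these data loses at most
$$2+(\ell+2)\log(\kappa'+1)+\log(1+a_{\max})\le\kappa'/\sigma+O(\ell\sigma).$$

We count the first parts by induction and, for each of them, the second parts. The *gain* in a term of Ψ is its value minus the sum of its values on the two parts.

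- The gain in $\Psi_1$ is at least α, by (2).
- The gain in $\Psi_2$ is $2\Gamma/\sigma$, where $\Gamma=k\log k-k_1\log k_1-k_2\log k_2\ge\kappa'$.
- The gains in $\Psi_3$, $\Psi_4$, and $\Psi_5$ are nonnegative, summand by summand.

So the induction step succeeds if the losses before the split are at most $O(\ell\sigma)+\Gamma/\sigma$ plus the gains in $\Psi_3,\Psi_4,\Psi_5$.

*Case 1: $\chi=1$.* Apply Lemma 5.2 and designate the same path in the second part. There is no earlier loss.

*Case 2: $\chi=0$, and $a\ge1$ or $\lambda\le k/Q$.* Apply Lemma 6.2. An increase of λ lowers Ψ by at least α. Deleting a move of $\kappa<k$ arcs lowers Ψ by at least $3\alpha\kappa$. Both amounts cover the loss. If a move consists of all k arcs, then $|\mathcal F|\le2^{ck}\le2^\Psi$.

It remains to pay $c\kappa$ for a split. If $\lambda\le k/Q$, then
$$\Gamma/\sigma\ge(\kappa/\sigma)\log(k/\kappa)\ge(\kappa/\sigma)\log Q=c\kappa.$$
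If $a\ge1$, then one part has $1+a_j\le\frac23(1+a)$. The gain in $\Psi_5$ is then at least $2c\kappa\log(3/2)\ge c\kappa$.

*Case 3: $\chi=0$, $a=0$, and $\lambda>k/Q$.* Make all arcs of colors absent from b hard. If this increases λ, induction applies. Otherwise fix a common w from Lemma 6.4, which loses $O(\ell\sigma)$.

Suppose that one of the events in Lemma 6.5 has probability at least ε. Conditioning on it loses $O(\sigma)$.

- For (E1), fix the color of the exit and pin the path. This lowers $\Psi_1$ by at least α.
- For (E2), Lemma 5.3 pins a path with a rare color, at a further loss of at most $Q^3+\log\ell$. This lowers $\Psi_1$ by at least α and $\Psi_4$ by $\beta Q^3$.
- For (E3), add hard arcs $(s,v)$ and $(z,t)$. This increases λ.

In each case the decrease covers the loss. Otherwise Lemma 6.5 applies. We split at its cut Z, so that $k_1\ge|H|\ge1$. In both outcomes the first part has fewer than $b_i$ arcs of color i, so $k_2\ge1$.

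In outcome (A), the i-th minimum in $\Psi_4$ equals k before the split. It is at most $k_1/2$ on the first part and at most $k_2$ on the second. The gain is therefore at least $\beta k_1/2\ge(\log(1/\theta_0)+4)|H|$.

In outcome (B), the i-th logarithm in $\Psi_3$ drops by at least $\log Q$ on the first part. The gain is therefore at least $ck_1\ge4|H|$.

Both gains suffice, and the induction is complete. ∎

**Remark 6.6.** A bound of $k^{o(k)}$ requires a limit on the number of colors. Take k internally disjoint s–t paths, each colored $1,\dots,k$ in order. This network has $k!$ important cuts with vector $(1,\dots,1)$.

## 7 Listing Important Cuts

We now prove Theorem 4.2. Apply Theorem 6.1 with $k_0=k$, and sum over the at most $\ell^j$ vectors of sum j. This gives a suitable K when $\log\nu\le k^2$. When $\log\nu>k^2$, part (i) allows $K=k^{O(1)}$, and then $K^k\le\nu^{O(1)}$.

The algorithm uses Section 6 only through this bound. It represents a cut by its arc set. Put $\Lambda=\lceil\log\nu\rceil+1$ and $R(k)=\lceil K(1+\Lambda/k)\rceil^{c_1k}$, where $c_1$ is a sufficiently large constant integer.

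**Algorithm List$(G,k)$.** Run Sample$(G,b)$ independently $R(k)$ times for every vector b of sum at most k. Keep the outputs that are inclusion-minimal sets of arcs separating s from t. Identify each of them with the set reachable from s after its deletion. Discard X if some kept $Y\subsetneq X$ has $f(Y)\le f(X)$.

**Algorithm Sample$(G,b)$.** The value k is inherited from List. Before returning an arc set, Sample checks that it has vector b and separates s from t. It fails if this check fails or a step is undefined.

1. If $b=0$, try the empty set. Otherwise, if s and t are the only vertices, try $\delta(\{s\})$. In all other cases, fail unless $1\le\lambda\le\sum_ib_i$.
2. Let ρ be the first index such that $Z_\rho$ contains more than half of the nonterminal vertices. If there is none, let $\rho=r+1$.
3. With probability $\Lambda/(\Lambda+k)$, take a *halving step*. If $\rho\ge2$, recurse with $V(G)\setminus Z_{\rho-1}$ contracted into t. If that yields nothing and $\rho\le r$, recurse with $Z_\rho$ contracted into s.
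4. Otherwise take a *main step*, failing if more than $2k$ main steps are nested. With probability 1/2, make the bottlenecks of a random flow path hard and recurse. Otherwise choose $\kappa\ge1$ with probability $2^{-\kappa}$, failing if $\kappa>\lambda$, and decode a random string of $c_0\kappa$ bits.
   - For a move B, recurse on $(G-B,\ b-f(B))$ and add B to the result.
   - For a move $(Z,H)$, choose the size $j\le\frac12\sum_ib_i$ of the smaller part with probability $2^{-j}$. Choose uniformly its vector and whether it is the first part. Compute the two parts of Construction 3 in order. Take the smaller one uniformly from the size-j entries of List$(\cdot,j)$, and obtain the larger one from Sample. Return their union.

**Lemma 7.1.** *With probability at least 1/2, List$(G,k)$ returns exactly the important cuts of size at most k.*

*Proof.* We use induction on k. Fix an important cut X with vector b, and follow Proposition 5.4 through the recursion of Sample.

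In case (a), a main step keeps X and increases λ with probability at least 1/4. In case (b), X is important in the first network of a halving step.

In case (c), X contains everything reachable from s within $Z_\rho$. It also contains both ends of every arc of $\delta(Z_\rho)$. The first call of a halving step must then fail, since an output would give a cut $Y\subsetneq X$ with $f(Y)\le b$.

Moreover, in case (c) no vertex of $Z_\rho$ reaches t in $G-X$. So no arc of $\delta(X)$ has its head in $Z_\rho$, and $\delta(X\cup Z_\rho)=\delta(X)$. A cut Y with $Z_\rho\subseteq Y\subsetneq X\cup Z_\rho$ satisfies $X\cap Y\subsetneq X$ and $\delta(X\cap Y)\subseteq\delta(Y)$. Hence $X\cup Z_\rho$ is important in the second network.

In case (d), a main step makes the correct choices with probability $K^{-O(j)}$. Here $j\ge\kappa$ is $|B|$ or the size of the smaller part. This bound includes the success of the call to List.

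Along the correct branch, these values j sum to at most k. Twice the current size minus λ decreases in each main step, by (2) in the case of a split. It does not increase in a halving step. So there are at most $2k$ main steps. Each halving step at least halves the number of nonterminals, so there are at most Λ halving steps. Thus Sample returns X with probability at least
$$\Big(\frac{\Lambda}{\Lambda+k}\Big)^{\Lambda}\Big(\frac k{\Lambda+k}\Big)^{2k}K^{-O(k)}\ \ge\ \big(K(1+\Lambda/k)\big)^{-O(k)}.$$
There are at most $2K^k$ important cuts to find. For large $c_1$, List finds all of them with probability at least 1/2.

It remains to check the filter, which never discards an important cut. Let X be a kept output that is not important. By minimality, the heads of $\delta(X)$ reach t in $G-X$, so X is not closest. Take a closest cut $Y\subsetneq X$ with $f(Y)\le f(X)$.

Apply Lemma 4.3 to Y with $G_1=G$. It gives an important cut $Y_1$ with $\delta(Y_1)\subseteq\delta(Y)$ that avoids all heads of $\delta(X)$. Hence $Y_1\subseteq X$. Equality would force $\delta(Y)=\delta(X)$ and thus $Y=X$. So $Y_1$ causes X to be discarded. ∎

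**Lemma 7.2.** *List$(G,k)$ runs in $K^{O(k)}(\nu+|G|)^{O(1)}$ time.*

*Proof.* The recursion of Sample has depth at most $\Lambda+2k$. It branches only in halving steps, whose two networks have disjoint sets of nonterminals. So the calls at any one depth together have no more nonterminals than G.

Let $N\cdot\gamma(k)$ bound the time of List on the networks with $N\ge1$ nonterminals that arise. Every nested call to List has size bound at most $k/2$. Therefore
$$\gamma(k)\le R(k)^{O(1)}\big((\nu+|G|)^{O(1)}+\gamma(\lfloor k/2\rfloor)\big).$$
The logarithms of $R(k),R(\lfloor k/2\rfloor),\dots$ sum to
$$O\big(k\log K+k\log(1+\Lambda/k)\big)=O(k\log K+\log\nu).\qquad∎$$

*Proof of Theorem 4.2.* Combine the choice of K with Lemmas 7.1 and 7.2. ∎

**Remark 7.3.** If some cut respects given budgets, then so does a closest cut, and by Lemma 4.3 so does an important cut. Hence Multi-Budgeted Cut [6] with a fixed number of colors and total budget k has a randomized $O^*(2^{O(k\sqrt{\log k})})$-time algorithm.

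## 8 Conclusion

Multistage 2-SAT is fixed-parameter tractable in $\tau+d$. For every fixed number of stages, it has a randomized algorithm whose dependence on d is $d^{o(d)}$. When the number of stages is unbounded, it is NP-hard as soon as a stage may contain $d+1$ clauses, for every $d\ge1$.

We leave open whether $O^*(2^{O(\tau d)})$ time is possible, and whether our subfactorial bound can be achieved deterministically.
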